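# How much can risk-averse Scarf newsvendors gain by pooling? Sharp bounds under worst-case dependence

Claude

*Autonomous unpublished manuscript*

Du, Han and Zuluaga extended Scarf's min-max order formula to a newsvendor who maximizes the worst-case value of expected profit minus $\lambda$ times its standard deviation. We ask what $n$ such newsvendors gain by pooling their profits. Demands are nonnegative, only their individual means and variances are known, and their dependence is chosen adversarially. Under expected profit or a coherent distortion risk measure, the gain is known to be zero. For $\lambda>0$ we solve the pooled problem exactly and find the extreme values of the gain. The loss due to uncertainty lies between the Euclidean norm and the sum of the stand-alone losses, and both bounds are sharp. If profit margins differ by a factor of at most $R$, the largest factor by which pooling can reduce the loss is asymptotic to $\sqrt{2\ln R/\ln\ln R}$ as $R\to\infty$. If every product is worth stocking on its own at the smallest of the margins, the largest possible saving is an explicit constant, about $9.2\%$. For each fixed $\lambda<0$, the pooled problem is NP-hard.

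*Key words*: Distribution-free, multi-product newsvendor, mean-standard deviation, diversification, dependence uncertainty

---

## 1. Introduction

A newsvendor orders $x$ units before seeing the demand $S\ge0$. Measure the product in units that sell for one. If the unit cost is $c\in(0,1)$, the profit is $\min\{x,S\}-cx$, and we call $b=1-c$ the *margin*. Scarf (1958) found the order that maximizes the worst-case expected profit when only the mean $\mu>0$ and the standard deviation $\sigma>0$ of $S$ are known.

### 1.1. The single-product order formula

Du, Han and Zuluaga (2012) subtract $\lambda$ times the standard deviation of the profit from Scarf's objective; the journal version is Han et al. (2014). Positive $\lambda$ describes risk aversion and negative $\lambda$ risk seeking. Put

$$y(b)=\tfrac12\Big(\lambda+\sqrt{\lambda^2+4b(1-b)}\Big),\qquad\text{so that}\qquad y(b)^2=\lambda y(b)+b(1-b).\tag{1}$$

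**THEOREM 1.** (Du, Han and Zuluaga (2012)) The max-min value is $(b\mu-\sigma y(b))^+$. An optimal order is
$$\mu+\frac{(2b-1)\sigma}{\sqrt{\lambda^2+4b(1-b)}}$$
if $b\mu\ge\sigma y(b)$, and $0$ otherwise. $\square$

A certain demand $\mu$ would earn $b\mu$. The *loss* due to uncertainty is therefore $\min\{b\mu,\sigma y(b)\}$.

### 1.2. Pooling under worst-case dependence

Consider $n$ products with margins $0<b_1\le\dots\le b_n<1$, costs $c_i=1-b_i$, means $\mu_i>0$ and standard deviations $\sigma_i>0$. Let $\Pi$ be the set of all distributions on $\mathbb R^n_+$ with these marginal moments. Stock cannot be moved between products, so the total profit is $Y(x)=\sum_i(\min\{x_i,S_i\}-c_ix_i)$. The pooled problem is

$$H=\sup_{x\ge0}\ \inf_{\pi\in\Pi}\ h_\pi(x),\qquad h_\pi(x)=\mathbb E_\pi Y(x)-\lambda\,\mathrm{sd}_\pi Y(x).\tag{2}$$

The pooled loss and the stand-alone losses are

$$L=\sum_ib_i\mu_i-H,\qquad L_i=\min\{b_i\mu_i,\ \sigma_iy(b_i)\}.$$

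The adversary chooses both the shapes of the demands and their dependence, so one might expect no diversification to survive. Our question is:

*Can $L$ be smaller than $\sum_iL_i$, and by how much?*

Our main result gives the answer.

**THEOREM 2.** Let $\lambda>0$.

(i) Every instance satisfies
$$\Big(\sum_iL_i^2\Big)^{1/2}\le L\le\sum_iL_i.$$
For every $\lambda$ and all prescribed positive $L_1,\dots,L_n$, the infimum of $L$ over instances equals the left side. If $b_i\mu_i\ge\sigma_iy(b_i)$ for all $i$, then $L$ equals the right side if and only if all margins are equal.

(ii) Let $\Gamma_\lambda(R)$ be the supremum of $\sum_iL_i/L$ over all $n$ and all instances with $b_n/b_1\le R$. As $R\to\infty$, uniformly in $\lambda$,
$$\Gamma_\lambda(R)=(1+o(1))\sqrt{\frac{2\ln R}{\ln\ln R}}.$$

(iii) Suppose that
$$b_1\mu_i\ge\sigma_iy(b_1)\quad\text{for all }i.\tag{3}$$
Then $L\ge\theta^*\sum_iL_i$, where $\theta^*\approx0.908$ is defined in (16). No larger constant is valid for all $\lambda>0$ and all instances satisfying (3).

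Condition (3) says that Theorem 1 would stock every product even if its margin fell to $b_1$. It holds, for example, when the products have a common coefficient of variation and each is stocked on its own.

The order in Theorem 1 is an even function of $\lambda$ as long as the product is stocked. With several products, the two signs behave very differently. For $\lambda>0$, Problem (2) reduces to a convex program in at most $n+1$ variables (Theorem 4). For $\lambda<0$ we have the following.

**THEOREM 3.** Fix $\lambda<0$. It is NP-hard to decide whether $H$ equals its risk-neutral value, even when all margins are $1/2$ and all coefficients of variation are equal.

### 1.3. Related work

Two lines of research are relevant. The first concerns multi-product newsvendors. Gallego and Moon (1993) treat the risk-neutral distribution-free problem with a budget, and Choi et al. (2011) study coherent risk measures under a known distribution. Hanasusanto et al. (2015) prove hardness for a risk-averse model with information on the joint distribution. Chernonog and Goldberg (2026) penalize an upper bound on the variance of profit that is valid for independent demands.

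The closest result is that of Li, Mao and Valimoradi (2025). They also allow arbitrary dependence, and show that the problem separates by product for coherent distortion risk measures. Their argument uses comonotone additivity, which the standard deviation lacks. Li, Peng, Shao and Teo (2026) find that heterogeneous products lower the ambiguity premium when all demands are affine in one common shock. The adversary in (2) faces no such restriction.

The second line concerns portfolios with fixed marginals and unknown dependence, where concentration is often optimal (Pflug and Pohl (2018), Liu and Liu (2026)). Liu and Liu observe that marginals of different shapes can restore diversification for the standard deviation. In (2), the adversary is free to give all demands the same shape. The gain arises because the most harmful shape depends on the margin.

We use three established tools. Quadratic certificates for moment problems go back to Scarf (1958). The dual representation of the standard deviation appears in Rockafellar et al. (2006). Cauchy–Schwarz bounds for marginal moment models appear in Bertsimas et al. (2006).

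Section 2 outlines the proof of Theorem 2 and states the exact solution. Section 3 gives an example and some consequences. Full proofs are in the Appendices.

## 2. Proof of Theorem 2: high-level

Let $\lambda>0$. Integrals without limits are over $(0,1)$. The proof has three steps.

*Step 1.* We solve Problem (2). A *profile* is a measurable function $z:(0,1)\to(0,\infty)$ such that

$$\int\frac1z\le1,\qquad\int z\le1+\lambda^2.\tag{4}$$

It represents the weight that risk aversion puts on each scenario, with scenarios indexed by their cumulative *weighted* probability. In this coordinate, product $i$ passes from low to high demand at the known point $b_i$. This makes the problem convex.

Let $\mathcal T_i$ be the set of measurable functions $t:(0,1)\to[0,1]$ that vanish outside $(0,b_i]$. For $t_i\in\mathcal T_i$ define

$$N(z,t_i)=\sqrt{\int zt_i^2-\Big(\int t_i\Big)^2},\qquad\Phi(z,t)=\sum_i\Big(\mu_i\int t_i-\sigma_iN(z,t_i)\Big).$$

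Put $b_0=0$ and $b_{n+1}=1$. The *cells* are $I_k=(b_{k-1},b_k]\cap(0,1)$ for $k=1,\dots,n+1$. Some are empty if margins tie. A *step function* is one that is constant on each cell.

**THEOREM 4.** Let $\lambda>0$. The function $\Phi$ is convex in $z$ and concave in $t$. It has a saddle point $(z^*,t^*)$ consisting of step functions, and
$$H=\Phi(z^*,t^*)=\min_z\sup_t\Phi(z,t).$$
Problem (2) has a saddle point $(x^*,\pi^*)$ in which $\pi^*$ has at most $n+1$ atoms.

If $t^*=0$, one may take $x^*=0$. Otherwise let $\alpha,\beta$ be Lagrange multipliers of the two constraints (4), in that order, for $\min_z\Phi(z,t^*)$. Call product $i$ *active* if $t_i^*\ne0$, and for active $i$ put
$$w_i=\frac{\sigma_i}{2N(z^*,t_i^*)},\qquad a_i=\mu_i+2w_i\int t_i^*,\qquad\varphi_i(v)=\max_{0\le\tau\le1}(a_i\tau-w_iv\tau^2).$$
For inactive $i$ put $\varphi_i=0$. Then one may take
$$x_i^*=g_i-g_{i+1},\qquad g_k=\min_{v>0}\Big(\frac\alpha v+\beta v+\sum_{i\ge k}\varphi_i(v)\Big).\tag{5}$$

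*Step 2.* Theorem 4 gives

$$L=\max_z\sum_i\ell_i(z),\qquad\ell_i(z)=\inf_{t\in\mathcal T_i}\Big(\mu_i\Big(b_i-\int t\Big)+\sigma_iN(z,t)\Big).\tag{6}$$

The adversary must use one profile against all products. When margins are widely separated, disjointly supported $t_i$ force it to divide the budget $\int z$ among them. This yields the examples for (i) and (ii). A profile of the form $1+\kappa/u$, truncated near zero, gives the matching bound in (ii).

*Step 3.* Under (3), formula (6) becomes

$$L=\max_z\sum_i\sigma_iN_z(b_i),\qquad N_z(b)=\Big(\int_0^bz-b^2\Big)^{1/2}.\tag{7}$$

Part (iii) then asks for the largest $\theta$ such that $\int_0^bz$ can stay above the curve $b^2+\theta^2y(b)^2$. We construct the extremal solution of this obstacle problem as $\lambda\to0$ and show that no positive $\lambda$ is worse.

## 3. Numerical examples and managerial insights

### 3.1. Some basic observations

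1. Products that are worthless separately can be valuable together. Suppose $b_i\mu_i=\sigma_iy(b_i)$ for all $i$, so that every stand-alone value is zero. By Theorem 2(i), $H>0$ as soon as two margins differ. Appendix B2 gives such instances in which $H/\sum_ib_i\mu_i$ is arbitrarily close to $1-1/\sqrt n$.

2. Very large gains need extremely different margins. If $b_n/b_1\le100$, Lemma 4 gives $L\ge0.29\sum_iL_i$ for any number of products.

3. Ordering each product by Theorem 1 incurs a worst-case pooled loss of at most $\sum_iL_i$, because the standard deviation is subadditive. Under (3), this is less than $1.102$ times the optimal loss.

### 3.2. Impact of pooling on the orders

Under (3), formula (5) takes a form close to Scarf's (Lemma 5):

$$x_i^*=\mu_i+\frac{\sigma_i}{N_{z^*}(b_i)}\Big(b_i-\frac{v_iv_{i+1}}{v_i+v_{i+1}}\Big),\qquad v_k=\Big(\frac{\alpha}{\beta-\sum_{i\ge k}w_i}\Big)^{1/2}.\tag{8}$$

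Here $v_k$ is the value of $z^*$ on $I_k$ whenever that cell is nonempty.

For example, let $\lambda^2=0.45$, $b=(0.6,0.7)$, $\mu=(100,100)$ and $\sigma=(\sqrt{21},18)$. The optimal profile takes the values $2,1,\frac12$, with $w=(2.5,10)$, $\alpha=10/3$ and $\beta=40/3$. The worst-case demands are $(93,74)$, $(103,94)$ and $(103,114)$, with probabilities $0.3$, $0.1$ and $0.6$.

| | Order 1 | Order 2 | Total loss |
|---|---|---|---|
| Separate (Theorem 1) | 100.77 | 106.34 | 20.52 |
| Pooled (Theorem 4) | 99.67 | 107.33 | 20.40 |

Theorem 1 orders a stocked product above its mean whenever its margin exceeds $1/2$. The pooled order for product 1 does not follow this rule.

## Appendices

Appendix A proves Theorem 4, from which Appendix B derives Theorem 2. Appendix C proves Theorem 3.

## Appendix A: Proof of Theorem 4

### Appendix A1: The saddle point of $\Phi$

Given a profile $z$, define a probability measure on $(0,2)$ with density $1/z$ on $(0,1)$ and any remaining mass spread uniformly on $[1,2)$. Let $Z=z$ on $(0,1)$ and $Z=0$ elsewhere. Then

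$$\mathbb E[Zf]=\int f,\qquad\mathbb EZ=1,\qquad\mathrm{sd}\,Z\le\lambda,\qquad N(z,t)=\mathrm{sd}(Zt).$$

Thus $N$ is well defined and convex in $t$. It is concave in $z$, being the square root of an affine function.

The step profiles and the step functions in $\prod_i\mathcal T_i$ form compact convex sets of finite dimension, on which $\Phi$ is continuous. The minimax theorem gives a saddle point $(z^*,t^*)$ on these sets.

It is also a saddle point among all measurable functions. Averaging a profile over the cells preserves (4), by Jensen's inequality, and does not change $\Phi(z,t^*)$. Averaging $t_i$ over the cells preserves $\int t_i$ and does not increase $\int z^*t_i^2$.

Write $\Phi^*=\Phi(z^*,t^*)$, and use the probability space of $z^*$. On a nonempty cell $I_k$, denote the values of $z^*$ and $t_i^*$ by $z_k$ and $t_{ik}$.

### Appendix A2: The worst-case distribution

**LEMMA 1.** *There is a random vector $S^*$ with law $\pi^*\in\Pi$ such that $h_{\pi^*}(x)\le\Phi^*$ for all $x\ge0$.*

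*Proof of Lemma 1* Each $t_i^*$ maximizes $\mu_i\int t-\sigma_iN(z^*,t)$ over $\mathcal T_i$. We construct $S_i^*$ in two cases.

CASE 1. Product $i$ is active. Since $Zt_i^*$ is nonzero but vanishes on $I_{n+1}$, we have $N(z^*,t_i^*)>0$. Put

$$S_i^*=a_i-2w_iZt_i^*=\mu_i-\sigma_i\frac{Zt_i^*-\mathbb E[Zt_i^*]}{\mathrm{sd}(Zt_i^*)}.\tag{9}$$

This variable has mean $\mu_i$ and standard deviation $\sigma_i$. For a nonempty cell with $k\le i$, the derivative of $\Phi$ in $t_{ik}$ is $|I_k|$ times the value of $S_i^*$ on $I_k$.

If $t_{ik}=0$, that value would be $a_i>0$, contradicting optimality. So either $t_{ik}=1$ and $S_i^*\ge0$ on $I_k$, or $S_i^*=0$ on $I_k$. Hence $S_i^*\ge0$ everywhere, and

$$t_{ik}=\min\Big\{1,\frac{a_i}{2w_iz_k}\Big\},\qquad\int_0^{b_i}S_i^*=\int t_i^*S_i^*=\mu_i\int t_i^*-\sigma_iN(z^*,t_i^*).\tag{10}$$

CASE 2. Product $i$ is inactive. Let $P$ be the probability of $(0,b_i]$. Comparing $t=0$ with $t=(\varepsilon/z^*)\mathbf 1_{(0,b_i]}$ for small $\varepsilon>0$ gives $\mu_iP\le\sigma_i\sqrt{P(1-P)}$. That is, $P\le\sigma_i^2/(\mu_i^2+\sigma_i^2)$.

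Choose $u_i\ge b_i$ so that $(0,u_i]$ has probability exactly $\sigma_i^2/(\mu_i^2+\sigma_i^2)$. Let $S_i^*=0$ there and $S_i^*=(\mu_i^2+\sigma_i^2)/\mu_i$ elsewhere. The moments are correct, and $\int_0^{b_i}S_i^*=0$.

Now fix $x\ge0$. Bound $\min\{x_i,S_i^*\}$ by $S_i^*$ on $(0,b_i]$ and by $x_i$ on $(b_i,1)$. With the Cauchy–Schwarz inequality, this gives

$$h_{\pi^*}(x)\le\mathbb E[ZY(x)]\le\sum_i\Big(\int_0^{b_i}S_i^*+(1-b_i)x_i-c_ix_i\Big)=\Phi^*.\quad\square\tag{11}$$

### Appendix A3: The optimal order

If $t^*=0$, then $\Phi^*=0$ and $x^*=0$ guarantees this value. Assume from now on that some product is active.

The constant profile $1+\lambda^2/2$ is strictly feasible. Hence there are multipliers $\alpha,\beta\ge0$ such that, on every nonempty cell,

$$\beta=\frac\alpha{z_k^2}+\sum_{i\ge k,\ i\text{ active}}w_it_{ik}^2.\tag{12}$$

The case $k=1$ gives $\beta>0$, and then $k=n+1$ gives $\alpha>0$. Both constraints in (4) are therefore tight.

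Let $G_k(v)$ be the function minimized in (5). It is strictly convex and tends to infinity at $0$ and at $\infty$, so it has a unique minimizer $v_k$. For active $i$,
$$\varphi_i'(v)=-w_i\min\{1,a_i/(2w_iv)\}^2.$$
By (10) and (12), $v_k=z_k$ on every nonempty cell.

Since $G_k-G_{k+1}=\varphi_k$ is nonincreasing, $v_1\ge\dots\ge v_{n+1}$. Evaluating this difference at the two minimizers gives

$$0\le\varphi_k(v_k)\le x_k^*\le\varphi_k(v_{k+1}).\tag{13}$$

In particular, $x_i^*=0$ for inactive $i$. Define
$$M(s)=\sum_i\min\{x_i^*,s_i\},\qquad Q(s)=\sum_{i\text{ active}}\frac{(s_i-a_i)^2}{4w_i}.$$

**LEMMA 2.** *For all $v\in\mathbb R$ and $s\in\mathbb R_+^n$,*
$$\alpha+\beta v^2+v(M(s)-g_1)+Q(s)\ge0.$$
*Equality holds almost surely at $(v,s)=(Z,S^*)$, and $\mathbb E[ZM(S^*)]=\Phi^*+\sum_ic_ix_i^*$.*

*Proof of Lemma 2* We have $M(s)\le\sum_ix_i^*=g_1-g_{n+1}\le g_1$. So for $v\le0$ every term is nonnegative.

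Let $v>0$. For active $i$ and $\tau\in[0,1]$,
$$vs_i+\frac{(s_i-a_i)^2}{4w_i}\ge v\tau s_i+\frac{(s_i-a_i)^2}{4w_i}\ge v(a_i\tau-w_iv\tau^2).$$
Therefore $vM(s)+Q(s)\ge v\sum_i\min\{x_i^*,\varphi_i(v)\}$.

By (13), the $i$th minimum is $x_i^*$ if $v\le v_{i+1}$, and is $\varphi_i(v)$ if $v\ge v_i$. Since the $v_k$ are ordered, there is an index $j$ such that the minimum is $x_i^*$ for $i<j$ and $\varphi_i(v)$ for $i\ge j$. The expression in the lemma is thus at least
$$v\Big(G_j(v)+\sum_{i<j}x_i^*-g_1\Big)=v\,(G_j(v)-g_j)\ge0.$$

For equality, consider a nonempty cell $I_k$, where $Z=v_k$, and an active product $i$.

- If $i<k$, then $S_i^*=a_i\ge\varphi_i(v_{i+1})\ge x_i^*$. The product contributes $v_kx_i^*$ to $ZM+Q$.
- If $i\ge k$, then $S_i^*=(a_i-2w_iv_k)^+\le\varphi_i(v_k)\le\varphi_i(v_i)\le x_i^*$. The product contributes $v_k\varphi_i(v_k)$.

The expression therefore equals $v_k(G_k(v_k)-g_k)=0$. The same comparisons show that the second inequality in (11) is tight at $x^*$, which is the last claim. $\square$

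*Proof of Theorem 4* Given $\pi\in\Pi$, put $V=1-\lambda(M-\mathbb E_\pi M)/\mathrm{sd}_\pi M$, or $V=1$ if $M$ is almost surely constant. Then $\mathbb E_\pi V=1$ and $\mathbb E_\pi V^2\le1+\lambda^2=\mathbb EZ^2$. Moreover, $\mathbb E_\pi Q$ is the same for all $\pi\in\Pi$. Lemma 2 gives
$$\mathbb E_\pi M-\lambda\,\mathrm{sd}_\pi M=\mathbb E_\pi[VM]\ge g_1-\alpha-\beta(1+\lambda^2)-\mathbb E_\pi Q=\mathbb E[ZM(S^*)].$$
Hence $h_\pi(x^*)\ge\Phi^*$. By Lemma 1, $(x^*,\pi^*)$ is a saddle point with value $\Phi^*$.

Finally, $G_k$ depends only on the active products with $i\ge k$. So $S^*$ can change value only at $b_i$ for active $i$ and at $u_i$ for inactive $i$. It takes at most $n+1$ values, and this also holds when $t^*=0$. $\square$

## Appendix B: Proof of Theorem 2

### Appendix B1: The general bounds

For $b\in(0,1)$, let $z^b$ equal $1+\lambda y(b)/b$ on $(0,b]$ and $1-\lambda b/y(b)$ on $(b,1)$. By (1), it is a profile for which both constraints are tight.

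**LEMMA 3.** *Every profile satisfies $\int_0^bz\le b+\lambda y(b)$, or equivalently $N_z(b)\le y(b)$. Equality holds only if $z=z^b$ almost everywhere.*

*Proof of Lemma 3* Put $m=\int_0^bz$. By Cauchy–Schwarz,
$$1\ge\int\frac1z\ge\frac{b^2}m+\frac{(1-b)^2}{1+\lambda^2-m}.$$
The right side is strictly increasing on $[b(1+\lambda^2),1+\lambda^2)$. It equals $1$ at $b+\lambda y(b)$, which lies in this interval. Equality forces $\int z=1+\lambda^2$ and forces $z$ to be constant on each side of $b$. $\square$

*The upper bound in (i).* Taking $t=0$ and $t=\mathbf 1_{(0,b_i]}$ in (6) gives
$$\ell_i(z)\le\min\{b_i\mu_i,\sigma_iN_z(b_i)\}\le L_i.$$
If $L_i=\sigma_iy(b_i)$ for all $i$ and $L=\sum_iL_i$, the optimal profile equals every $z^{b_i}$. The margins then coincide.

Conversely, suppose all margins equal $b$. Since $\int t^2\ge(\int t)^2/b$, we have $N(z^b,t)\ge(y(b)/b)\int t$. The resulting lower bound in (6) is affine in $\int t\in[0,b]$, so $\ell_i(z^b)\ge L_i$ for every $i$.

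*The lower bound in (i).* Put $\rho_i=L_i/(\sum_jL_j^2)^{1/2}$. Consider product $i$ alone with risk parameter $\rho_i\lambda$. By (1) and Theorem 1, its loss is at least $\rho_iL_i$. Theorem 4 provides a law $\pi_i$ under which its profit $Y_i$ satisfies
$$\mathbb EY_i-\rho_i\lambda\,\mathrm{sd}\,Y_i\le b_i\mu_i-\rho_iL_i$$
for every order. Under the product of these laws,
$$\mathrm{sd}\,Y=\Big(\sum_i\mathrm{Var}\,Y_i\Big)^{1/2}\ge\sum_i\rho_i\,\mathrm{sd}\,Y_i.$$
Summing gives $L\ge\sum_i\rho_iL_i=(\sum_iL_i^2)^{1/2}$.

### Appendix B2: Widely separated margins

*Sharpness in (i).* Given positive $L_1,\dots,L_n$, $K>1$ and $\varepsilon\in(0,1)$, set
$$b_i=\varepsilon K^{i-n},\qquad\mu_i=L_i/b_i,\qquad\sigma_i=L_i/y(b_i)\le L_i/\lambda.$$
The stand-alone losses are the prescribed $L_i$. Taking $t=\mathbf 1_{I_i}$ in (6) gives
$$\ell_i(z)\le\frac{L_i}K+\frac{L_i}\lambda\Big(\int_{I_i}z\Big)^{1/2}.$$
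By Cauchy–Schwarz and Lemma 3,

$$L\le\frac1K\sum_iL_i+\frac{\sqrt{\varepsilon+\lambda y(\varepsilon)}}\lambda\Big(\sum_iL_i^2\Big)^{1/2}.\tag{14}$$

Let $\varepsilon\to0$, so that $y(\varepsilon)\to\lambda$, and let $K\to\infty$. This completes (i).

**LEMMA 4.** *Suppose $b_n/b_1\le R$, $0<\theta\le2/5$ and*
$$\theta^2\Big(1+\ln\frac R{2\theta}\Big)\le\ln\frac1{2\theta}.$$
*Then $L\ge\theta\sum_iL_i$.*

*Proof of Lemma 4* Put $\kappa=\lambda^2/(1+\ln(R/(2\theta)))$. Let
$$z(u)=1+\frac{\kappa}{\max\{u,2\theta b_1\}}\quad\text{on }(0,b_n],$$
and let $z=1$ elsewhere. This is a profile. Fix $i$ and $t\in\mathcal T_i$, and write $b=b_i$.

CASE 1. $\int t\le(1-\theta)b$. Then $\mu_i(b-\int t)\ge\theta L_i$.

CASE 2. $\int t>(1-\theta)b$. Then $\int_0^b(1-t^2)\le2\theta b$. Since $z-1$ is nonnegative and nonincreasing, and $0\le t^2\le1$,
$$\int(z-1)t^2\ge\int_{2\theta b}^b\frac\kappa u\,du=\kappa\ln\frac1{2\theta}\ge\theta^2\lambda^2.$$
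Also,
$$\int t^2-\Big(\int t\Big)^2\ge\frac{1-b}b\Big(\int t\Big)^2\ge(1-\theta)^2b(1-b)\ge2\theta^2b(1-b).$$
Adding gives $N(z,t)^2\ge\theta^2(\lambda^2+2b(1-b))\ge\theta^2y(b)^2$. Hence $\sigma_iN(z,t)\ge\theta L_i$.

Thus $\ell_i(z)\ge\theta L_i$ for every $i$. $\square$

*Proof of (ii)* Let $T=\ln R$. For fixed $\varepsilon\in(0,1)$ and large $T$, the number $\theta=(1-\varepsilon)\sqrt{\ln T/(2T)}$ satisfies Lemma 4. Indeed, the two sides of its condition are asymptotic to $(1-\varepsilon)^2(\ln T)/2$ and $(\ln T)/2$. This proves the upper bound on $\Gamma_\lambda(R)$.

For the lower bound, use (14) with all $L_i=1$, $K=\sqrt T$ and $n=\lfloor2T/\ln T\rfloor$. Then $K^{n-1}\le R$. Letting the largest margin tend to zero gives
$$\Gamma_\lambda(R)\ge(K^{-1}+n^{-1/2})^{-1}=(1+o(1))\sqrt{2T/\ln T}.$$
Neither bound depends on $\lambda$. $\square$

### Appendix B3: The sharp constant

**LEMMA 5.** *Under (3), $L_i=\sigma_iy(b_i)$ for all $i$, one may take $t_i^*=\mathbf 1_{(0,b_i]}$, and (7) and (8) hold.*

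*Proof of Lemma 5* The first claim holds because $y(b)/b$ is decreasing.

Set $t_i^*=\mathbf 1_{(0,b_i]}$ and let $z^*$ be a step profile minimizing $\Phi(\cdot,t^*)$. As before, (12) holds with $\alpha,\beta>0$, so $z^*$ is nonincreasing. The variable (9) is therefore smallest on $I_1$. By Lemma 3, this cell has probability
$$P=\frac{b_1^2}{\int_0^{b_1}z^*}\ge\frac{b_1^2}{b_1^2+y(b_1)^2}.$$
Cantelli's inequality and (3) give
$$S_i^*\ge\mu_i-\sigma_i\sqrt{(1-P)/P}\ge\mu_i-\sigma_iy(b_1)/b_1\ge0.$$
All derivatives of $\Phi$ in the $t_{ik}$ are thus nonnegative. By concavity, $(z^*,t^*)$ is a saddle point, which proves (7).

We have also shown that $a_i\ge2w_iv_1$, so $\varphi_i(v)=a_i-w_iv$ for $v\le v_1$. This gives the formula for $v_k$ in (8), together with
$$g_k=\frac{2\alpha}{v_k}+\sum_{i\ge k}a_i,\qquad w_i=\alpha(v_{i+1}^{-2}-v_i^{-2}).$$
Substitution in (5) gives the formula for $x_i^*$. $\square$

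We now construct a function above the obstacle. Fix $\delta\in(0,1/4)$, and put $r=\sqrt\delta$ and $\theta=\sqrt{1-\delta}$. Parametrize $\xi\ge0$ by $\xi=\eta(\eta-1)$ with $\eta\ge1$, and define $e(\xi)=\eta-\delta\eta^2$. By (1), the value $\xi(b)=b(1-b)/\lambda^2$ corresponds to $\eta=y(b)/\lambda$, and
$$b^2+\theta^2y(b)^2=b+\lambda^2e(\xi(b)).$$

The derivative $e'(\xi)=(1-2\delta\eta)/(2\eta-1)$ is decreasing and vanishes at $\eta_1=1/(2\delta)$. Moreover,
$$1+(1-2r)\xi-e(\xi)=((1-r)\eta-1)^2.$$
So the line $1+(1-2r)\xi$ is tangent to $e$ at $\eta_0=1/(1-r)<\eta_1$. Let $\xi_0,\xi_1$ correspond to $\eta_0,\eta_1$, and define
$$e_-(\xi)=e(\min\{\xi,\xi_1\}),\qquad e_+(\xi)=\begin{cases}1+(1-2r)\xi,&\xi\le\xi_0,\\ e_-(\xi),&\xi>\xi_0.\end{cases}$$
Both functions are concave, have slopes in $[0,1)$, and satisfy $e_+\ge e_-\ge e$. Put $m(0)=0$ and
$$m(b)=\begin{cases}b+\lambda^2e_-(\xi(b)),&0<b\le1/2,\\ b+\lambda^2e_+(\xi(b)),&1/2<b\le1.\end{cases}$$
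Then $m(b)\ge b^2+\theta^2y(b)^2$ on $(0,1)$, and $m(1)=1+\lambda^2$. All jumps of $m$ are upward, and $m'\ge2r$ elsewhere.

With $\rho=|1-2b|=\sqrt{1-4\lambda^2\xi}$, we have $m'=1+\rho e_-'$ on the left half and $m'=1-\rho e_+'$ on the right half. Changing variables on each half gives

$$1-\int\frac1{m'}=\lambda^2\int_0^{1/(4\lambda^2)}\Big(\frac{e_-'}{1+\rho e_-'}-\frac{e_+'}{1-\rho e_+'}\Big)d\xi.\tag{15}$$

Let $j(\xi)$ be this integrand with $\rho$ replaced by $1$, and let $J(\delta)=\int_0^\infty j(\xi)\,d\xi$. Both integrands are bounded and vanish beyond $\xi_1$.

**LEMMA 6.** *The inequality $L\ge\sqrt{1-\delta}\,\sum_iL_i$ holds for all $\lambda>0$ and all instances satisfying (3) if and only if $J(\delta)\ge0$.*

*Proof of Lemma 6* We consider two cases.

CASE 1. $J(\delta)\ge0$. The function $j$ is decreasing on $[0,\xi_0]$ and nonpositive afterwards. Hence $\int_0^Aj\ge\min\{0,J(\delta)\}=0$ for all $A\ge0$. The integrand in (15) is at least $j$, so $\int1/m'\le1$.

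Let $z=(m(b_k)-m(b_{k-1}))/|I_k|$ on each nonempty cell. This is at least the average of $m'$ over the cell. By Jensen's inequality, $z$ is a profile. It satisfies $N_z(b_i)\ge\theta y(b_i)$ for all $i$, so Lemma 5 gives the claim.

CASE 2. $J(\delta)<0$. Take $\lambda$ small enough that $\xi_1<1/(4\lambda^2)$. Then $m$ is continuous at $1/2$ and concave on $[0,1]$. It touches the obstacle on $C=(0,p]\cup[1-p,q]$, where $p<1/2<q$, $\xi(p)=\xi_1$ and $\xi(q)=\xi_0$. It is affine on $[p,1-p]$.

Replace $m$ on $[q,1]$ by its chord, and call the result $\tilde m$. Both the length of this interval and the variation of $m'$ on it are $O(\lambda^2)$. By (15) and dominated convergence,
$$\int\frac1{\tilde m'}=1-\lambda^2(J(\delta)+o(1))\qquad(\lambda\to0).$$
Fix $\lambda$ for which this exceeds $1$.

Choose finitely many points $b_i\in C$, including $p$, $1-p$ and $q$. Let $\zeta$ be the slope of the linear interpolant of $m$ at $0$, the $b_i$ and $1$. It is nonincreasing and at least $2r$. As the mesh in $C$ tends to zero, $\zeta\to\tilde m'$ almost everywhere. We may therefore assume $\int1/\zeta>1$.

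Let $d_i\ge0$ be the jump of $\zeta^{-2}$ at $b_i$, so that
$$\zeta^{-2}=\zeta(1-)^{-2}-\sum_id_i\mathbf 1_{(0,b_i]}.$$
For any profile $z$, integrate the tangent inequality $1/z\ge1/\zeta-(z-\zeta)/\zeta^2$. Since $\int z\le\int\zeta$ and $\int_0^{b_i}\zeta=b_i^2+\theta^2y(b_i)^2$, we obtain
$$\sum_id_i\big(N_z(b_i)^2-\theta^2y(b_i)^2\big)\le1-\int\frac1\zeta<0.$$

Keep the points with $d_i>0$. Set $\sigma_i=2\theta y(b_i)d_i$, and take the $\mu_i$ large enough for (3). The inequality $N^2-a^2\ge2a(N-a)$, with $a=\theta y(b_i)$, shows that
$$\sum_i\sigma_i\big(N_z(b_i)-\theta y(b_i)\big)<0$$
for every profile. By Lemma 5, $L<\theta\sum_iL_i$. $\square$

*Proof of (iii)* By Lemma 6, the set where $J\ge0$ is closed under increasing $\delta$ within $(0,1/4)$. To locate it, pass to the variable $\eta$:
$$J(\delta)=\int_1^{\eta_1}\frac{(1-2\delta\eta)(2\eta-1)}{2(1-\delta)\eta}\,d\eta-\frac{1-2r}{2(1-r)^2}-\int_{\eta_0}^{\eta_1}\frac{(1-2\delta\eta)(2\eta-1)}{2((1+\delta)\eta-1)}\,d\eta.$$
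With $p_k=(1+\delta)\eta_k-1$, the two integrals equal
$$\frac{(2\delta)^{-1}-1+\ln(2\delta)}{2(1-\delta)}\quad\text{and}\quad\frac{(1-\delta)^2\big(\ln(p_1/p_0)+2(p_1-p_0)\big)-2\delta(p_1^2-p_0^2)}{2(1+\delta)^3}.$$
Evaluating each term to four decimals gives
$$J(0.175)\approx0.4893-0.2414-0.2496<0,\qquad J(0.176)\approx0.4835-0.2388-0.2421>0.$$
The best constant is therefore

$$\theta^*=\sqrt{1-\delta^*},\qquad\delta^*=\inf\{\delta\in(0,1/4):J(\delta)\ge0\},\tag{16}$$

and $0.9077<\theta^*<0.9083$. $\square$

## Appendix C: Proof of Theorem 3

We reduce from PARTITION, which is NP-complete (Karp (1972)). The input consists of positive integers $\sigma_1,\dots,\sigma_n$ with even sum $2W$. The question is whether some subset sums to $W$.

Fix an integer $D\ge1+2|\lambda|$, and set $c_i=1/2$ and $\mu_i=D\sigma_i$. The risk-neutral problem separates by product, so by Theorem 1 its value is $H_0=\frac12\sum_i\mu_i-W$. Since $\lambda<0$, we have $H\ge H_0$. We show that equality holds exactly when a partition exists.

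CASE 1. A partition into two groups exists. Fix $x\ge0$. For $u\in[1/D,D]$, the following two scenarios define a law in $\Pi$.

| Scenario | Probability | Demands in group 1 | Demands in group 2 |
|---|---|---|---|
| $A$ | $1/(1+u^2)$ | $\mu_i-\sigma_iu$ | $\mu_i+\sigma_iu$ |
| $B$ | $u^2/(1+u^2)$ | $\mu_i+\sigma_i/u$ | $\mu_i-\sigma_i/u$ |

Let $Y_A$ and $Y_B$ be the two profits. Bound each product's sales by its demand in its low scenario and by $x_i$ in its high scenario. This gives
$$\frac{Y_A+Y_B}2\le\frac12\sum_i\mu_i-\frac W2\Big(u+\frac1u\Big)\le H_0.$$
If $Y_A=Y_B$ for some $u$, that law has $h_\pi(x)\le H_0$.

Otherwise $Y_B-Y_A$ has constant sign, by continuity. If it is positive, take $u=1/D$. Then $u^2+2|\lambda|u\le1$, so
$$h_\pi(x)=Y_A+\frac{u^2+|\lambda|u}{1+u^2}(Y_B-Y_A)\le\frac{Y_A+Y_B}2\le H_0.$$
If it is negative, take $u=D$ and exchange the roles of the scenarios. Hence $H=H_0$.

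CASE 2. No partition exists. Take $x=\mu$ and any $\pi\in\Pi$. Put $X_i=(S_i-\mu_i)/\sigma_i$, $X_i^-=\max\{-X_i,0\}$ and
$$\varepsilon_i^2=\mathbb E(|X_i|-1)^2=2-2\mathbb E|X_i|.$$
Then $Y-H_0=W-\sum_i\sigma_iX_i^-$. Since $\mathbb EX_i^-=\frac12\mathbb E|X_i|$,
$$\Delta:=\mathbb EY-H_0=\frac14\sum_i\sigma_i\varepsilon_i^2\ge0.$$

The subset sum $\sum_i\sigma_i\mathbf 1\{X_i<0\}$ always differs from $W$ by at least $1$. Also, $|X_i^--\mathbf 1\{X_i<0\}|\le\big||X_i|-1\big|$. The triangle inequality in $L^2$ and Cauchy–Schwarz give
$$1\le\|Y-H_0\|_2+\sum_i\sigma_i\varepsilon_i\le\mathrm{sd}\,Y+\Delta+\sqrt{8W\Delta}.$$
So either $\Delta>1/(32W)$ or $\mathrm{sd}\,Y\ge1/4$. Since $h_\pi(\mu)=H_0+\Delta+|\lambda|\,\mathrm{sd}\,Y$, we conclude that
$$H\ge H_0+\min\Big\{\frac1{32W},\frac{|\lambda|}4\Big\}>H_0.\quad\square$$
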